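# The Four Convergence Rates of a Grounded Datalog° Program over p-Stable Commutative Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a $p$-stable commutative semiring, the iterative evaluation of a Datalog° program with $n$ ground atoms takes $O((p+1)n)$ steps, and some programs need this many. We ask how the number of steps depends on $p$ for a given program. Fix a grounded program with symbolic constants, and take the worst case over all $p$-stable commutative semirings and all values of the constants. We prove that, as $p$ grows, the number of steps is $\Theta(1)$, $\Theta(\lg\lg p)$, $\Theta(\lg p)$ or $\Theta(p)$, with hidden constants depending on the grounded program. For a single atom, the further possibilities are exactly $\Theta((\lg p/\lg\lg p)^{1/k})$, $\Theta((\lg p)^{1/k})$ and $\Theta(p^{1/k})$ for integers $k\ge 1$. The rate is computable in each case. The main tool is a version of Parikh's theorem that determines the least depth of a parse tree with prescribed rule counts, up to a factor polynomial in the size of the grammar.

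## 1. Introduction

Datalog°, introduced by Abo Khamis et al. [1], interprets recursive rules over a commutative semiring. Grounding a program on a database gives a system $X=f(X)$ of $n$ polynomial equations, one for each ground atom. Iterative evaluation computes $f(\mathbf 0), f(f(\mathbf 0)),\dots$ until nothing changes. This always terminates if the semiring is *$p$-stable*, meaning that $1\oplus u\oplus\dots\oplus u^p$ is unchanged by adding $u^{p+1}$, for every $u$. The parameter $p$ need not be small. For example, the semiring that keeps the $p+1$ shortest path lengths is $p$-stable and no better.

The worst case over all programs is now understood. The exponential bound of [1] was made polynomial by Im, Moseley, Ngo and Pruhs [10]. Frisk et al. [6] then proved the bound $(2p+2)n$, which matches a lower bound of $(p+1)n-1$ from [1] up to a constant factor.

Our question comes from the strengthened Parikh's theorem in [10]. It shows that a Parikh vector assembled from $k$ *wedges* (pumpable pieces of parse trees) has a parse tree of depth at most $(k+1)n(n+3)/2$. This allows for all the wedges to be stacked on one path. For $X=aX\oplus 1$ they must be, but for $X=aX^2\oplus 1$ they fit in depth $O(\lg k)$. How shallow can the tree be made in general, and what does this say about the convergence of a particular program?

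**Our Contributions.** As in [10], we keep track of the distinct semiring elements $a_1,\dots,a_\sigma$ that the program and database mention. We treat them as symbols, so a *grounded program* is a system $X=f(X)$ in which each component is a sum of products of atoms and symbols.

Let $R(p)$ be the largest number of steps to convergence, over all $p$-stable commutative semirings and all values of the symbols. For an atom $A$, let $R_A(p)$ be the corresponding largest number of steps until $A$ stops changing. Thus $R(p)=\max_A R_A(p)$. Unless stated otherwise, the constants in asymptotic notation depend on the grounded program.

**Theorem 1.1.** *For every fixed grounded program, as $p\to\infty$, the function $R(p)$ is*
$$\Theta(1),\qquad \Theta(\lg\lg p),\qquad \Theta(\lg p)\qquad\text{or}\qquad \Theta(p).$$
*All four cases occur, and an algorithm determines which one holds.*

In particular, a grounded program that converges in $o(p)$ steps converges in $O(\lg p)$ steps. The following programs realize the four rates.

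| Program | $R(p)$ |
|---|---|
| $X=a$ | $\Theta(1)$ |
| $X=X^2\oplus 1$ | $\Theta(\lg\lg p)$ |
| $X=aX^2\oplus aX\oplus 1$ | $\Theta(\lg p)$ |
| $X=aX^2\oplus bX\oplus 1$ | $\Theta(p)$ |

The last two show that the rate depends on which constants are shared, as well as on the shape of the recursion. A single output atom can behave in many more ways than a whole program.

**Theorem 1.2.** *For every atom $A$ of a fixed grounded program, as $p\to\infty$, we have $R_A(p)=\Theta(g(p))$, where $g(p)$ is one of*
$$1,\qquad \lg\lg p,\qquad \Big(\frac{\lg p}{\lg\lg p}\Big)^{1/k},\qquad (\lg p)^{1/k},\qquad p^{1/k}\qquad(k=1,2,\dots).$$
*Every function on this list occurs, and an algorithm determines $g$.*

Our last result gives a logarithmic bound whose dependence on the program is polynomial. Call a derivation of an atom from itself a *bare wedge* if no atom on the recursive path appears in a side branch (see Section 2.3).

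**Theorem 1.3.** *Consider a grounded program with $n$ atoms, $\rho$ monomials, and at most $\lambda$ factors per monomial.*

1. *If it has no bare wedge, then $R(p)\le (n+\rho+\lambda)^{O(1)}\lg(p+2)$ for all $p$, where the exponent is an absolute constant.*
2. *If it has a bare wedge, and each monomial contains a symbol that occurs in no other monomial, then $R(p)=\Theta(p)$.*

Part (1) applies, for instance, to all systems $X_i=b_i\oplus\bigoplus_j a_{ij}X_j^2$. For these it improves the dependence on $p$ in [6] exponentially, at the price of a larger polynomial in $n$.

**Related Works.** The general bounds in [1, 6, 9, 10] are all at least linear in $p$, as they must be to cover $X=aX\oplus1$. We know of no earlier classification of individual programs by their dependence on $p$.

We reuse three ideas:

- deleting wedges without losing a nonterminal, as in Goldstine [8] and in [10];
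- reducing the number of distinct wedges, as in [10], for which we use a bound of Eisenbrand and Shmonin [4];
- absorbing a monomial by pumping a wedge downwards, as in [1, 9, 10].

Esparza et al. [5] rearrange parse trees to reduce their *dimension* while keeping the Parikh image. Luttenberger and Schlund [11] extend this approach to multiplicities and apply it to Newton's method. Iterative evaluation is governed by depth, which calls for different rearrangements.

The exponents $1/k$ in our depth bounds come from a theorem of Bogart, Goodrick and Woods [3]. We also need the growth rates of polynomial recurrences over $\mathbb N$. That analysis follows classical lines (compare [2, 15]), and we include it for completeness.

**Paper Organization.** Section 2 fixes notation and lists the results we cite. Section 3 states the intermediate results. Section 4 constructs shallow parse trees, Section 5 classifies their depths, and Section 6 proves Theorems 1.1–1.3. Section 7 lists open questions.

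## 2. Background

### 2.1. Semirings

All semirings $(S,\oplus,\otimes,0,1)$ are commutative, and we write products by juxtaposition. Put $u^{(p)}=1\oplus u\oplus\dots\oplus u^p$. The semiring is $p$-stable if $u^{(p)}=u^{(p+1)}$ for all $u$. It is then also $(p+1)$-stable, because $u^{(j+1)}=1\oplus u\,u^{(j)}$.

We say that $y$ *absorbs* $z$ if $y\oplus z=y$. Taking $u=1$ shows that a sum containing $p+1$ copies of $z$ absorbs $z$.

### 2.2. Grounded Programs and Parse Trees

We view a grounded program as a context-free grammar. The atoms are the nonterminals, the symbols $a_j$ are the terminals, and each monomial of $f_A$ is a rule with head $A$. Repeated monomials count as different rules, and the empty product $1$ is allowed. There are $\rho$ rules, each with at most $\lambda$ factors, where we take $\lambda\ge2$.

Each node of a *tree* carries a rule and has one child for each occurrence of an atom in the body of that rule. The *label* of a node is the head of its rule, and the labels of its children must match the body. An *$A$-tree* has root label $A$. An atom with no tree is always zero. We delete such atoms and the rules that mention them, and assume that $n\ge1$ atoms remain.

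The *depth* of a tree is the number of nodes on a longest root-to-leaf path. An *antichain* is a set of nodes none of which is an ancestor of another. The *rule vector* $\langle T\rangle\in\mathbb N^\rho$ counts the uses of each rule in $T$, and the *image* $\Psi(T)\in\mathbb N^\sigma$ counts the terminals. The image is a linear function of the rule vector. We write $|\cdot|$ for the 1-norm. If $T$ has depth $d$, both vectors have norm at most $\lambda^d$.

Let $\Psi_A$ be the set of images of $A$-trees. Let $\gamma^A(v)\in\mathbb N\cup\{\infty\}$ be the number of $A$-trees with image $v$, and let $\gamma_t^A(v)$ count those of depth at most $t$. With $Z(v)=\prod_j a_j^{v_j}$, expanding the iteration gives
$$f_A^{(t)}(\mathbf 0)=\bigoplus_v \gamma^A_t(v)\,Z(v).\tag{1}$$

### 2.3. Wedges

A *wedge* is a tree in which one proper subtree, with the same label as the root, has been replaced by a hole. The ancestors of the hole form its *spine*, and its other nodes are *side nodes*. The hole is not counted in the depth, rule vector or image. A wedge is *null* if its image is zero. It is *bare* if no side node has a label that occurs on the spine.

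To *insert* a wedge at a node with its root label, we put the wedge in that position and move the old subtree into the hole. Ancestry among the old nodes is unchanged. The depth grows by at most the depth of the wedge.

Throughout, put
$$c=n^2+1,\qquad m=\big\lceil 2(\rho+1)\lg\big(4(\rho+1)\lambda^c\big)\big\rceil,\qquad K=37m^2n^2c^2 .$$
All three are polynomially bounded in $n+\rho+\lambda$.

**Lemma 2.1.** *For every tree $T$ we can write*
$$\langle T\rangle=\langle T_0\rangle+\sum_i k_i\langle W_i\rangle,\qquad \operatorname{depth}(T)\le c\Big(1+\sum_i k_i\Big),\tag{2}$$
*with at most $m$ wedges $W_i$ and positive integers $k_i$. The tree $T_0$ has the same root label and the same set of labels as $T$. The wedges use only these labels. Both $T_0$ and the wedges have depth at most $c$.*

*Proof.* Suppose the depth exceeds $c$. Among the lowest $c$ nodes of a longest path, some label occurs $n+1$ times. Consecutive occurrences bound $n$ disjoint wedges, each of depth at most $c$. Mark one node for each other label of the tree. Some wedge contains no marked node, so deleting it preserves the set of labels. The depth falls by at most $c$. Repeat until the depth is at most $c$, and call the result $T_0$.

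By [4, Theorem 1], a nonnegative integer combination of vectors in $\mathbb Z^d$ with entries bounded by $M$ is also such a combination of at most $2d\lg(4dM)$ of them. Apply this to the sum of the vectors $(\langle W\rangle,1)$ over the deleted wedges $W$. The last coordinate ensures that $\sum k_i$ equals the number of deletions. ∎

Since $T_0$ contains every label, replacing the $k_i$ in (2) by arbitrary nonnegative integers again gives the rule vector of a tree with the same root label. Omitting null wedges, or repeating them, gives two consequences.

- **(W1)** Every $v\in\Psi_A$ is the image of an $A$-tree of depth at most $c(|v|+1)$.
- **(W2)** If $\gamma^A(v)$ is finite, then every $A$-tree with image $v$ has depth at most $c(|v|+1)$.

### 2.4. Parikh's Theorem and Presburger Arithmetic

A *linear set* is a translate of a finitely generated submonoid of $\mathbb N^d$, and a *semilinear set* is a finite union of linear sets. We use the following results.

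- **(P1)** The set $\Psi_A$ and the set of rule vectors of $A$-trees are effectively semilinear [14]. The semilinear sets are exactly the subsets of $\mathbb N^d$ definable in Presburger arithmetic, which is decidable [7].
- **(P2)** Let $S_t\subseteq\mathbb N$ be defined by a Presburger formula that may also multiply by an unquantified parameter $t$. If all $S_t$ are finite, then for large $t$ the size $|S_t|$ is a polynomial in $t$ on each residue class modulo some fixed integer [3, Theorem 1.15]. It is decidable whether a sentence of this kind holds for some $t$ [12, Theorems 2 and 3].
- **(P3)** Consider a fixed number of linear equations and inequalities in a fixed number of unknowns, with integer data bounded by $M\ge2$. If there is a solution in nonnegative integers, there is one with entries $M^{O(1)}$ [13].

## 3. Technical Overview

The proof has three parts. The first finds the depth needed by a given rule vector $x$.

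For a set $U$ of labels, let $x(U)$ be the number of nodes with label in $U$. Let $\ell_x(U)$ be the number of those nodes that have no child with label in $U$. Both are linear functions of $x$. Define the *bottleneck ratio* of $x$ and the *width* of a label $B$ by
$$\beta(x)=\max_{U:\,x(U)>0}\frac{x(U)}{\ell_x(U)},\qquad \omega_x(B)=\min_{U\ni B}\ell_x(U).$$
Writing $x(B)$ for $x(\{B\})$, we have
$$x(B)\le\beta(x)\,\omega_x(B).\tag{3}$$

The nodes with labels in $U$ are covered by $\ell_x(U)$ vertical paths, so a large ratio forces a deep tree. Apart from the size of the tree, this is the only obstruction.

**Theorem 3.1.** *Let $x$ be the rule vector of an $A$-tree.*

1. *Every tree with rule vector $x$ has depth at least $\max\{\beta(x),\log_\lambda|x|\}$.*
2. *Some $A$-tree with rule vector $x$ has depth at most $K(\beta(x)+\lg|x|)$. For each label $B$ that occurs in it, this tree has an antichain of at least $\omega_x(B)/K$ nodes labeled $B$.*

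The second part passes from rule vectors to images. Let $D_A(v)$ be the least depth of an $A$-tree with image $v$. This is the step at which $Z(v)$ first appears in (1). Define the *arrival time*
$$F_A(N)=\max\{D_A(v): v\in\Psi_A,\ |v|\le N\},$$
where an empty maximum is $0$. It is bounded if $\Psi_A$ is finite.

**Theorem 3.2.** *Fix a grounded program.*

1. *If $\Psi_A$ is infinite, then $F_A(N)$ is $\Theta(\lg N)$ or $\Theta(N^{1/k})$ for an integer $k\ge1$. The case and the value of $k$ are computable.*
2. *If no atom has $F_A(N)=\Theta(N)$, then every atom has $F_A(N)=O(\lg N)$.*

Part (2) is the main source of the gap in Theorem 1.1. We show that a sublinear arrival time lets us split any image, within constant depth, into pieces of about half the size. If this holds for every atom, the splitting can be repeated.

The third part returns to semirings, where the number of trees matters too. Let $H_A(N)$ be the least $t$ such that
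$$\gamma^A_t(v)\ge\min\{\gamma^A(v),N\}\quad\text{for all }|v|\le N.$$

**Lemma 3.3.** *For all $p$ we have $R_A(p)\le H_A(\lambda^c(mp+1))$. For $p\ge2$ we also have $R_A(p)\ge H_A(\lfloor p/2\rfloor)$.*

If $\gamma^A(v)=\infty$, let $E_{A,v}(N)$ be the least $t$ with $\gamma_t^A(v)\ge N$. The next lemma is proved in the appendix.

**Lemma 3.4.** *Fix $A$ and $v$ with $\gamma^A(v)=\infty$. Then $E_{A,v}=\Theta(g)$ for a computable choice of $g$ from the list in Theorem 1.2. Moreover, there are $B$ and $u$ with $\gamma^B(u)=\infty$ such that $E_{A,v}=O(E_{B,u})$ and $E_{B,u}(N)$ is $\Theta(\lg\lg N)$, $\Theta(\lg N)$ or $\Theta(N)$.*

We finish by showing that $H_A$ has the order of the largest among $F_A$ and finitely many functions $E_{A,v}$.

## 4. Balancing Parse Trees

*Proof of Theorem 3.1.* For part (1), consider a tree of depth $d$. Its nodes with labels in $U$ induce a forest with $\ell_x(U)$ leaves, so $x(U)\le d\,\ell_x(U)$. Also $|x|\le\lambda^d$.

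For part (2), decompose $x$ as in (2). We start from $T_0$ and insert the wedges in batches. Let $\alpha(B)$ be the size of a largest antichain of nodes labeled $B$ in the current tree. It never decreases, and it is at least $1$ for every label that occurs.

**Batches.** Cutting a wedge just above a spine node and exchanging the two pieces gives a wedge rooted at that node. This *rotation* preserves the rule vector, the spine nodes and the side subtrees.

To insert a batch of $b$ copies of $W_i$, choose the spine label of $W_i$ with the largest value of $\alpha$, and call this value $\alpha^*$. Rotate $W_i$ to start at that label. Spread the copies as evenly as possible over an antichain of $\alpha^*$ nodes with that label, stacking the copies assigned to the same node. A batch has three properties.

- **(B1)** The depth grows by at most $2c\lceil b/\alpha^*\rceil$. Indeed, a path meets at most one stack, and spines and side subtrees have depth at most $c$.
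- **(B2)** Afterwards, every spine label $B$ of $W_i$ has $\alpha(B)\ge\min\{b,\alpha^*\}$. To see this, take one spine node labeled $B$ from each nonempty stack.
- **(B3)** If $W_i$ has $y$ side nodes labeled $B$, then afterwards $\alpha(B)\ge b\lceil y/c\rceil$. Indeed, $\lceil y/c\rceil$ of these nodes have the same depth in $W_i$. They stay incomparable after rotation, and side nodes of different copies in the batch are incomparable.

**The schedule.** We run phases $j=0,1,2,\dots$, each consisting of $n$ passes. A pass in phase $j$ inserts a batch of $2^j$ copies of each $W_i$ in turn. If fewer of its $k_i$ copies remain, it inserts all that remain. Once every copy is placed, later phases do nothing. Put $K_0=13mn^2c$.

**Claim.** *At the start of phase $j$, every label $B$ that occurs satisfies $\alpha(B)\ge\min\{2^j/4,\ \omega_x(B)/K_0\}$.*

Let $q$ be the value of $\alpha(B)$ at that time, and suppose $q<2^j/4$. We must find a set $U\ni B$ with $\ell_x(U)\le K_0q$.

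Choose $h$ with $2q<2^h\le4q$, so that $2\le h<j$. Call $W_i$ *heavy* if $k_i\ge n2^{h+1}$, and *light* otherwise. All batches of a heavy wedge in phases $0,\dots,h$ have full size. Join two labels if they occur on the spine of a common heavy wedge, and let $U$ be the connected component of $B$. Then
$$\alpha(B')\le q\quad\text{for all }B'\in U\text{ at the start of phase }h.\tag{4}$$
Otherwise, by (B2), each pass of phase $h$ would carry the property $\alpha>q$ one edge further along a path from $B'$ to $B$. This would give $\alpha(B)>q$ before phase $j$.

We now bound the contribution of each term of (2) to $\ell_x(U)$.

*Heavy wedges.* A heavy wedge has a batch of size $2^{h-1}>q$ in phase $h-1$. By (B3) and (4), it has no side node with label in $U$. Its spine labels lie either all inside $U$ or all outside. In the first case, each spine node has a child with label in $U$, namely the next spine node or the hole. So heavy wedges contribute nothing.

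*Light wedges.* A light wedge has $k_i<8nq$, so its copies have at most $8ncq$ spine nodes in total.

It also has a batch of size at least $k_i/(4n)$ before phase $h$. This is clear if $k_i\le n$. Otherwise, let $j'\le h$ be maximal such that copies remain at the start of phase $j'$. Then $j'\ge1$, the wedge had a batch of size $2^{j'-1}$, and $k_i<n2^{j'+1}$.

By (B3) and (4), for each $B'\in U$ its $k_i$ copies therefore have at most $4ncq$ side nodes labeled $B'$. The wedge contributes at most $8ncq+4n^2cq\le12n^2cq$.

*The tree $T_0$.* By (4), each level of $T_0$ has at most $q$ nodes with a given label in $U$. So $T_0$ contributes at most $ncq$.

The total is at most $K_0q$, which proves the claim.

**The depth.** Let $B_i$ be the root label of $W_i$. By the claim and (B1), a batch of $b\le 2^j$ copies of $W_i$ in phase $j$ adds at most
$$2c\big(5+bK_0/\omega_x(B_i)\big)$$
to the depth. The wedge has at most $n(\lg|x|+1)$ nonempty batches. By (3), their sizes add up to $k_i\le x(B_i)\le\beta(x)\omega_x(B_i)$. Since $\beta(x)\ge1$, the final depth is at most
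$$c+2cm\big(5n(\lg|x|+1)+K_0\beta(x)\big)\le K(\beta(x)+\lg|x|).$$
Taking $j$ large in the claim gives the required antichains. ∎

The antichains let us produce many shallow trees with the same rule vector.

**Lemma 4.1.** *Let $x$ be the rule vector of an $A$-tree, decomposed as in (2), and let $s,h\ge1$ be integers. Suppose that some $k_i\ge\max\{2s,\ 4K(h+1)\beta(x)\}$. Then at least $\binom{s+h}{h}$ different $A$-trees have rule vector $x$ and depth at most $K(2\beta(x)+\lg|x|)+cs$.*

*Proof.* Let $x'=x-s\langle W_i\rangle$. It is the rule vector of an $A$-tree, and $x/2\le x'\le x$, so $\beta(x')\le2\beta(x)$. The root label $B$ of $W_i$ has $x'(B)\ge k_i/2$. By (3), $\omega_{x'}(B)\ge K(h+1)$.

Theorem 3.1 therefore gives a tree for $x'$ of depth at most $K(2\beta(x)+\lg|x|)$, with an antichain of $h+1$ nodes labeled $B$. Distribute $s$ copies of $W_i$ among these nodes in all $\binom{s+h}{h}$ ways. Each way adds at most $cs$ to the depth. The resulting trees differ in the sizes of the subtrees at these positions. ∎

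## 5. Arrival Times

This section proves the two parts of Theorem 3.2.

*Proof of Theorem 3.2(1).* For $v\in\Psi_A$, let $\beta_A(v)$ be the least integer $t$ such that some $A$-tree with image $v$ has a rule vector $x$ satisfying
$$x(U)\le t\,\ell_x(U)\quad\text{for all }U.\tag{5}$$
Let $G_A(N)$ be the maximum of $\beta_A(v)$ over $v\in\Psi_A$ with $|v|\le N$. By Theorem 3.1(1) and (W1),
$$\beta_A(v)\le D_A(v)\le c(|v|+1).$$

By (P1), the rule vectors of $A$-trees form finitely many linear sets. Within each one, having image $v$ and satisfying (5) with $t=\beta_A(v)$ is an integer program of fixed dimensions, with data $O(|v|+1)$. By (P3), $v$ is the image of an $A$-tree whose rule vector satisfies
$$\beta(x)\le\beta_A(v),\qquad \lg|x|=O(\lg(|v|+2)).\tag{6}$$
Since $\Psi_A$ is infinite and semilinear, it contains a vector with norm between $N-O(1)$ and $N$ for every large $N$. The two parts of Theorem 3.1 now give
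$$F_A(N)=\Theta\big(G_A(N)+\lg N\big).\tag{7}$$

If $G_A$ is bounded, then $F_A(N)=\Theta(\lg N)$. Otherwise, each set $S_t=\{N: G_A(N)\le t\}$ is a finite initial segment of $\mathbb N$. By (P1) and (5), this family has the form required by (P2). Its size is nondecreasing in $t$ and tends to infinity, so the polynomials in (P2) share a degree $k\ge1$. Thus $|S_t|=\Theta(t^k)$, and both $G_A(N)$ and $F_A(N)$ are $\Theta(N^{1/k})$.

To compute the answer, use (P2) to decide whether $S_t=\mathbb N$ for some $t$. If not, search for positive integers $k$ and $C$ such that, for all $t\ge C$, the set $S_t$ contains every $N\le t^k/C$ and omits $Ct^k$. Each candidate can be tested by (P2), and the search terminates. ∎

*Proof of Theorem 3.2(2).* Put $s=2mK$. Call a label $B$ *narrow* for $x$ if $\omega_x(B)<s$. For $v\in\Psi_A$, define
$$\varphi_A(v)=\min_x\ \max\{x(B): B\text{ is narrow for }x\},$$
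where $x$ ranges over the rule vectors of $A$-trees with image $v$.

**Step 1: $\varphi_A$ is bounded.** The graph of $\varphi_A$ is Presburger definable, and hence semilinear. If $\varphi_A$ were unbounded, its graph would contain a ray $(v_0+ju,\ e_0+je)$, $j\in\mathbb N$, with $e\ge1$. Every $A$-tree with image $v_0+ju$ would then have a narrow label occurring at least $j$ times. By (3) and Theorem 3.1(1), its depth would be at least $j/s$. Together with (W1), this gives $F_A(N)=\Theta(N)$, contrary to the hypothesis.

Fix an integer $L\ge s$ that bounds every $\varphi_A$.

**Step 2: a top of bounded size.** Given $v\in\Psi_A$, take $x$ attaining $\varphi_A(v)$ and decompose it as in (2). Call $i$ *long* if $k_i>L$, and put
$$x'=\langle T_0\rangle+\sum_i\min\{k_i,L\}\langle W_i\rangle .$$

For long $i$, the root label $B_i$ of $W_i$ has $x(B_i)>L$, so it is not narrow for $x$. It is not narrow for $x'$ either. To see this, let $U\ni B_i$. If some long wedge contributes to $\ell_x(U)$, then $\ell_{x'}(U)\ge L\ge s$. If none does, then $\ell_{x'}(U)=\ell_x(U)\ge s$.

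Theorem 3.1 gives an $A$-tree $T'$ with rule vector $x'$ that has, for each long $i$, an antichain of $2m$ nodes labeled $B_i$. The size of $T'$ is bounded independently of $v$.

**Step 3: separating the antichains.** We choose two nodes from each antichain so that all chosen nodes are distinct and pairwise incomparable. Represent each node by the interval of leaves below it, so that each antichain is a left-to-right list of disjoint intervals.

Take the list whose second interval ends first, and choose its first two intervals. Discard that list, and discard the first two intervals of every other list. All remaining intervals lie to the right of those chosen. Repeat. There are at most $m$ lists, each of length $2m$, so no list runs out.

**Step 4: recursion.** For each long $i$, divide the remaining $k_i-L$ copies of $W_i$ as evenly as possible between its two chosen nodes, and insert them there. The resulting tree has image $v$. Because the chosen nodes are incomparable, the subtree at each chosen position has at most $|v|/2+O(1)$ terminals.

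Replace each such subtree by a shallowest tree with the same root label and image. With $F=\max_A F_A$, we obtain a constant $C$ such that
$$F(N)\le C+F(\lfloor N/2\rfloor+C).$$
Hence $F(N)=O(\lg N)$. ∎

## 6. Determining the Number of Iterations

### 6.1. From Semirings to Counting

*Proof of Lemma 3.3.* For the upper bound, put $N=\lambda^c(mp+1)$, $t=H_A(N)$ and $y=f_A^{(t)}(\mathbf 0)$. By (1), it suffices to show that $y$ absorbs $Z(v)$ whenever $\gamma^A_t(v)<\gamma^A(v)$. We use induction on $|v|$.

If $|v|\le N$, then $\gamma^A_t(v)\ge N\ge p+1$, so $y$ absorbs $Z(v)$.

If $|v|>N$, decompose an $A$-tree with image $v$ as in (2). Some wedge with image $w\ne0$ has $k_i\ge p+1$. Thus $v-w,\dots,v-(p+1)w$ are distinct members of $\Psi_A$ of smaller norm. Each of their monomials is a summand of $y$, or else is absorbed by $y$ by induction and can be added to it. So, for some $y'$,
$$y=y'\oplus Z\big(v-(p+1)w\big)\,Z(w)^{(p)} .$$
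By the stability of $Z(w)$, this absorbs $Z(v)$.

For the lower bound, put $N=\lfloor p/2\rfloor$. Form the quotient of $\mathbb N[a_1,\dots,a_\sigma]$ that discards monomials of degree above $N$ and identifies all coefficients that are at least $N$. We check that this semiring is $2N$-stable.

If $u$ has constant term zero, then $u^{2N+1}=0$. Otherwise, a surviving monomial of $u^{2N+1}$ uses at most $N$ nonconstant factors. It therefore occurs in each of $u^N,\dots,u^{2N}$, and its coefficient in $u^{(2N)}$ is already at least $N$.

In this semiring, with each symbol interpreted as itself, $A$ stops changing exactly at step $H_A(N)$. ∎

Next we show that only finitely many infinite coefficients matter.

**Lemma 6.1.** *For each atom $A$ one can compute a finite set $V_A\subseteq\{v:\gamma^A(v)=\infty\}$ with the following property. Whenever $\gamma^A(v)=\infty$, some $v_0\in V_A$ satisfies $\gamma^A_{t+c|v|}(v)\ge\gamma^A_t(v_0)$ for all $t$.*

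*Proof.* Let $\Psi_{A,U}$ be the set of images of $A$-trees whose label set is exactly $U$. Let $P_U$ be the monoid generated by the images of the wedges of depth at most $c$ with labels in $U$. By Lemma 2.1, $\Psi_{A,U}$ is a computable finite union of translates of $P_U$. By the same lemma, $\gamma^A(v)=\infty$ exactly when $v\in\Psi_{A,U}$ for some $U$ for which one of these wedges is null.

Write $v_0\preceq v$ if $v-v_0\in P_U$ for every $U$ with $v_0\in\Psi_{A,U}$. For each $v$ with $\gamma^A(v)=\infty$, and each $U$ with $v\in\Psi_{A,U}$, fix a representation of $v$ by an offset and a vector of coefficients. Group the vectors $v$ according to the sets $U$ and the offsets involved. There are finitely many groups.

Within a group, the concatenated coefficient vectors have finitely many minimal elements, by Dickson's lemma. This gives a finite set $V_A$ such that every $v$ with $\gamma^A(v)=\infty$ has some $v_0\preceq v$ in $V_A$. For a given finite set, this property is a Presburger sentence, so $V_A$ can be found by search.

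Now let $v_0\preceq v$. For each $U$ with $v_0\in\Psi_{A,U}$, fix a list of at most $|v|$ generating wedges of $P_U$ whose images add up to $v-v_0$. Given an $A$-tree with image $v_0$ and label set $U$, insert these wedges in order. Insert each at the first node, in preorder, that has its root label.

Each insertion is injective, since the inserted wedge starts at the first node with that label in the new tree. It preserves the label set and adds at most $c$ to the depth. This injects the trees counted by $\gamma^A_t(v_0)$ into those counted by $\gamma^A_{t+c|v|}(v)$. ∎

### 6.2. The Classification

*Proof of Theorem 1.2.* We show that
$$H_A(N)=\Theta\Big(F_A(N)+\max_{v_0\in V_A}E_{A,v_0}(N)\Big).\tag{8}$$
The lower bound follows from the definitions. For the upper bound, take $N$ large and $v\in\Psi_A$ with $|v|\le N$. We need $\min\{\gamma^A(v),N\}$ trees with image $v$ within the stated depth. Let $C$ be a sufficiently large constant.

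**Case i: $|v|\le C F_A(N)$.** If $\gamma^A(v)$ is finite, all of its trees have depth $O(F_A(N))$ by (W2). Otherwise Lemma 6.1 gives $N$ trees of depth at most $E_{A,v_0}(N)+c|v|$, for some $v_0\in V_A$. If $\Psi_A$ is finite, this case covers every $v$.

**Case ii: $|v|>CF_A(N)$.** Here $\Psi_A$ is infinite. Take $x$ as in (6) and decompose it as in (2). Since $|v|\le\lambda^c(1+\sum k_i)$, some $k_i$ is at least $CF_A(N)/(2m\lambda^c)$. Choose
$$(s,h)=\begin{cases}(\lceil\lg N\rceil,\ \lceil\lg N\rceil)&\text{if }G_A\text{ is bounded},\\ (\lceil N^{1/k}\rceil,\ k+1)&\text{if }G_A(N)=\Theta(N^{1/k}).\end{cases}$$
In both cases $\binom{s+h}{h}\ge N$. By (7), both $s$ and $(h+1)\beta(x)$ are $O(F_A(N))$, with constants independent of $C$. So Lemma 4.1 applies when $C$ is large enough. It gives $N$ trees of depth $O(F_A(N))$, and (8) follows.

By Theorem 3.2(1) and Lemma 3.4, each term in (8) has the order of a function on the list, and that function is computable. The list is linearly ordered by growth. Each of its members changes by a bounded factor when its argument is multiplied by a constant. Lemma 3.3 therefore gives
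$$R_A(p)=\Theta\Big(F_A(p)+\max_{v_0\in V_A}E_{A,v_0}(p)\Big),\tag{9}$$
which proves the classification and its computability.

It remains to realize the rates. For a program without symbols, the only image is $0$, and $\gamma_t^A(0)$ is the value of $A$ after $t$ steps over $\mathbb N$. The appendix gives its growth. The program $X=1$ has rate $\Theta(1)$. The program $X=X^2\oplus1$ grows doubly exponentially and has rate $\Theta(\lg\lg p)$. For the other rates, consider
$$Y_1=Y_1\oplus1,\qquad Y_{j+1}=Y_{j+1}\oplus Y_j,\qquad X_{j+1}=X_{j+1}X_j\oplus1\qquad(1\le j<k).$$

- The atom $Y_k$ grows as $\Theta(t^k)$, so its rate is $\Theta(p^{1/k})$.
- With $X_1=X_1\oplus X_1\oplus1$, the atom $X_k$ grows as $\exp\Theta(t^k)$, so its rate is $\Theta((\lg p)^{1/k})$.
- With $X_1=X_1Y_1\oplus1$, the atom $X_k$ grows as $\exp\Theta(t^k\lg t)$, so its rate is $\Theta((\lg p/\lg\lg p)^{1/k})$. ∎

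*Proof of Theorem 1.1.* Take the maximum of (9) over all atoms. By Theorem 3.2, $\max_AF_A(p)$ is $\Theta(1)$, $\Theta(\lg p)$ or $\Theta(p)$.

Replace each term $E_{A,v_0}$ by the term $E_{B,u}$ supplied by Lemma 3.4. The result is still an upper bound on $R(p)$, up to a constant factor. It is also still a lower bound, because for large $p$,
$$R(p)\ge H_B(\lfloor p/2\rfloor)\ge E_{B,u}(\lfloor p/2\rfloor).$$
Every term now has one of the four stated orders. Computability follows from Theorem 1.2.

For the table in the introduction, the first row is immediate and the second was treated above. The last two programs have no null wedges, so their rates are given by their arrival times. In $X=aX^2\oplus aX\oplus1$, the monomial $a^j$ has a balanced binary tree, of depth $O(\lg(j+2))$. In $X=aX^2\oplus bX\oplus1$, the monomial $b^j$ needs depth $j+1$. ∎

### 6.3. Programs without Bare Wedges

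*Proof of Theorem 1.3.* For part (1), replace the product of symbols in each rule by one fresh symbol. This increases $\lambda$ by at most one, creates no bare wedge, and cannot decrease $R(p)$. Images now coincide with rule vectors.

We first show that $\beta(x)\le2n$ for every tree. Fix $U$, and call a node with label in $U$ a *$U$-node*. Call a $U$-node *plain* if one of its children is a $U$-node and the subtrees of its other children contain no $U$-nodes.

Consider the subtree formed by the $U$-nodes and their ancestors. It has at most $\ell_x(U)$ leaves, and hence at most $\ell_x(U)$ branching nodes. A $U$-node that is not plain is either counted by $\ell_x(U)$ or is one of these branching nodes. So at most $2\ell_x(U)$ of the $U$-nodes are not plain.

A vertical path of $n$ consecutive plain nodes, followed by the next $U$-node, would repeat a label and give a bare wedge. Thus every $U$-node lies at most $n-1$ steps above a $U$-node that is not plain. This gives $x(U)\le2n\,\ell_x(U)$.

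Now put $N=\lambda^c(mp+1)$, $s=\lceil\lg N\rceil$ and $k^*=8Kn(s+1)$. Let $x$ be the rule vector of an $A$-tree, with $|x|\le N$. If all $A$-trees with this vector have depth at most $c(1+mk^*)$, they have all appeared by that step. Otherwise Lemma 2.1 gives a decomposition with some $k_i>k^*$. Lemma 4.1, with $h=s$, then gives $\binom{2s}{s}\ge N$ trees of depth at most $K(4n+\lg N)+cs$.

So $H_A(N)\le(n+\rho+\lambda)^{O(1)}\lg(p+2)$, and Lemma 3.3 proves part (1).

For part (2), let $W$ be a bare wedge with root label $A$, and let $U$ be its set of spine labels. Take any $A$-tree $T$ and put $x_j=\langle T\rangle+j\langle W\rangle$. The wedge contributes nothing to $\ell_{x_j}(U)$, while $x_j(U)\ge j$. Hence $\beta(x_j)=\Omega(j)$.

By hypothesis, the image of a tree determines its rule vector. Theorem 3.1(1) therefore gives $F_A(N)=\Omega(N)$, and (9) and Theorem 1.1 give $R(p)=\Theta(p)$. ∎

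## 7. Conclusion

For a fixed grounded program, the worst-case convergence time over $p$-stable commutative semirings has one of four orders in $p$. A single atom can settle at one of infinitely many intermediate rates, but then another atom of the program is asymptotically slower.

Three questions remain open. First, our algorithm uses Presburger arithmetic, and we have not determined the complexity of deciding the rate. Second, our lower bounds use truncated polynomial semirings. A particular family, such as the semirings for the $p+1$ shortest paths, may have a different classification. Third, Theorems 1.1 and 1.2 fix the database. It would be useful to know which programs admit a bound that is logarithmic in $p$ and polynomial in the size of the database, beyond those covered by Theorem 1.3.

## Appendix A. Omitted Proof

*Proof of Lemma 3.4.* Consider the finitely many sequences $\gamma_t^B(u)$ with $u\in\Psi_B$ and $u\le v$ coordinatewise. Denote them by $y_i(t)$. They start at $0$, are nondecreasing, and are eventually positive.

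Splitting a tree at its root expresses $y_i(t+1)$ as a polynomial, with coefficients in $\mathbb N$, in the values $y_j(t)$. Say that $i$ *depends on* $j$ if $y_j$ occurs in this polynomial. In that case $y_i(t+1)\ge y_j(t)$ for large $t$.

We show that each sequence has one of the following *types*, where $k\ge1$ is an integer:
$$\Theta(1),\qquad\Theta(t^k),\qquad\exp\Theta(t^k),\qquad\exp\Theta(t^k\lg t),\qquad\exp\exp\Theta(t).$$
The types are linearly ordered and are unchanged by shifting $t$. A sum has the larger of the two types. So does a product, unless both types are polynomial, in which case the degrees add.

We use induction over the strongly connected components of the dependency graph. Within a component $\Gamma$, each sequence is eventually bounded by a shift of each other one. It therefore suffices to find the type of one sequence, or of their sum. If $\Gamma$ contains no cycle, its type follows from the rules for sums and products. Otherwise its sequences are unbounded, since the cycle gives a null wedge that can be repeated.

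**Case i: some monomial for $\Gamma$ has at least two factors from $\Gamma$.** Then $y_i(t+C)\ge y_i(t)^2$ for some $i\in\Gamma$, some constant $C$ and all large $t$. Since $y_i$ is eventually at least $2$, this gives a doubly exponential lower bound. Every polynomial recurrence has a doubly exponential upper bound. The type is $\exp\exp\Theta(t)$.

In the remaining cases, the recurrence on $\Gamma$ has the form
$$y(t+1)=M(t)y(t)+b(t).$$
The entries of $M$ and $b$ are polynomials in sequences from earlier components. Eventually $M(t)$ is irreducible and $b(t)\ne0$. Write $\|\cdot\|$ for the sum of all entries.

**Case ii: $M(t)$ is eventually a permutation matrix.** Then $\|y(t+1)\|=\|y(t)\|+\|b(t)\|$ for large $t$. If $\|b(t)\|=\Theta(t^k)$ with $k\ge0$, the type is $\Theta(t^{k+1})$. Otherwise it is the type of $\|b\|$.

**Case iii: all other $M$.** Let $e(t)$ be an entry of $M(t)$ of largest type, so that $\|M\|$ has the type of $e$. The recurrence gives
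$$\|y(t)\|\le t\,\|b(t)\|\prod_{s<t}\big(2+\|M(s)\|\big).$$

For a lower bound, there are $i\in\Gamma$ and a constant $C$ such that, for large $t$,
$$y_i(t+C)\ge\max\{2,e(t)\}\,y_i(t).$$
If $e$ is unbounded, this follows from a closed walk through the entry $e$. If $e$ is bounded, then $M$ is eventually a constant irreducible nonnegative integer matrix that is not a permutation matrix, so some power of it has a diagonal entry at least $2$.

Since $e$ is nondecreasing, iterating gives
$$\lg y_i(t)\ge\frac1C\sum_{s\le t-C}\lg\max\{2,e(s)\}-O(1).$$
Also $\|y(t+1)\|\ge\|b(t)\|$. So the type of $\Gamma$ is the larger of the type of $\|b\|$ and the type of $\prod_{s<t}(2+e(s))$. The latter is given by the following table.

| Type of $e$ | Type of the product |
|---|---|
| $\Theta(1)$ | $\exp\Theta(t)$ |
| $\Theta(t^k)$ | $\exp\Theta(t\lg t)$ |
| $\exp\Theta(t^k)$ | $\exp\Theta(t^{k+1})$ |
| $\exp\Theta(t^k\lg t)$ | $\exp\Theta(t^{k+1}\lg t)$ |
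| $\exp\exp\Theta(t)$ | $\exp\exp\Theta(t)$ |

This completes the induction. It is effective, because a sequence is bounded exactly when it cannot reach a cycle in the dependency graph, and its final value can then be computed directly.

Inverting the four unbounded types shows that $E_{A,v}(N)$ has order $N^{1/k}$, $(\lg N)^{1/k}$, $(\lg N/\lg\lg N)^{1/k}$ or $\lg\lg N$, respectively.

Finally, consider the unbounded components reachable from $(A,v)$, including its own. Choose one that reaches no other, and take $(B,u)$ in it. Its type is at most that of $(A,v)$, so $E_{A,v}=O(E_{B,u})$. All inputs to this component are bounded, so it contains a cycle. Cases i, ii and iii give it the type $\exp\exp\Theta(t)$, $\Theta(t)$ or $\exp\Theta(t)$, respectively. Hence $E_{B,u}(N)$ is $\Theta(\lg\lg N)$, $\Theta(N)$ or $\Theta(\lg N)$. ∎
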